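\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\med}{\operatorname{median}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A short analysis of random projection trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dasgupta and Freund proved that the cells of a random projection tree shrink at a
rate governed by the covariance dimension of the data. We give a short proof of
their theorem, with explicit constants. Two elementary Gaussian expectations take
the place of all the tail bounds and covering arguments.
\end{abstract}

\section{Introduction}

If a random vector $X$ in $\R^D$ must be represented by a single codeword, the best
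choice is its mean, and the resulting error is
$$ \E\|X - \E X\|^2 . $$
A tree-structured quantizer lowers this error by cutting the data in two, giving
each side its own codeword, and repeating. In the {\it random projection tree}, or
{\it RP tree}, of Dasgupta and Freund \cite{DF}, the usual cut is at the median
along a random direction. Their main theorem says that if the data in a cell have
no extreme outliers, and nearly all their variance lies in $d$ directions, then such
a cut removes an $\Omega(1/d)$ fraction of the error on average, however large $D$
may be.

The original proof shows that a random direction has a fair chance of being well
behaved in several ways at once. The projected data should have large variance,
light tails, and a median near the center, and no vector in the principal subspace
should have too long a projection. Establishing and combining these properties takes
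a Chernoff bound for quadratic forms, a union bound over scales, a truncation, and a
net.

Here we average over the direction from the start. Let $U$ be the Gaussian vector
that defines the cut. The error removed is controlled by the length of a vector $w$
that points from one new codeword to the other, and we estimate the single number
$\E[U \cdot w]$ in two ways. The triangle inequality shows that it is at least a
constant times the mean distance between data points. Cauchy--Schwarz shows that it is
at most $(d\,\E\|w\|^2)^{1/2}$, plus a small term for the variance outside the top
$d$ directions. Comparing the two estimates proves the theorem.

\section{Detailed overview}

\subsection{Diameters and dimension}

A data set $S \subset \R^D$ carries a probability distribution. For finite $S$ this is
normally uniform, but we allow any distribution. Subsets of positive mass carry the
conditional distribution. The {\it diameter} and {\it average diameter} of $S$ are
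given by
$$ \Delta(S) = \sup_{x,y \in S} \|x-y\|, \qquad \Delta_A^2(S) = \E\|X-Y\|^2, $$
where $X, Y$ are independent draws from $S$. Expanding the square shows that
\begin{equation}
\Delta_A^2(S) \ = \ 2\,\E\|X\|^2 - 2\,\|\E X\|^2 ,
\label{eq:var}
\end{equation}
which is twice the trace of the covariance matrix.

\begin{defn}[\cite{DF}]
Let $1 \leq d \leq D$. We say $S$ has local covariance dimension $(d,\epsilon,r)$ if,
whenever $S$ is restricted to a ball of radius $r$, the eigenvalues
$\sigma_1^2 \geq \cdots \geq \sigma_D^2$ of the resulting covariance matrix obey
\begin{equation}
\sigma_{d+1}^2 + \cdots + \sigma_D^2 \ \leq \ \epsilon\,(\sigma_1^2 + \cdots + \sigma_D^2).
\label{eq:dim}
\end{equation}
\end{defn}

\subsection{The splitting rule}

An RP tree divides $\R^D$ recursively into cells, using a fixed constant $c$. Let $S$
be the data in the current cell and $X$ a draw from $S$. There are two cases.
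\begin{itemize}
\item If $\Delta^2(S) > c\,\Delta_A^2(S)$, the split is {\it by distance}. The first
child receives the points $x$ with $\|x - \E X\| \leq \med(\|X - \E X\|)$.
\item Otherwise the split is {\it by projection}. A unit vector $v$ is drawn uniformly
at random, and the first child receives the points $x$ with
$v \cdot x \leq \med(v \cdot X)$, the median being taken over $X$.
\end{itemize}
The second child receives the rest.

We take $c > 4$. This is the range in which the bound of \cite[Lemma 4]{DF} for
splits by distance is nontrivial, and the Appendix shows that it is necessary.
As usual, $\med(Z)$ is the midpoint of the interval of numbers $m$ for which
$\P[Z \leq m]$ and $\P[Z \geq m]$ are both at least $1/2$. In particular,
$\med(-Z) = -\med(Z)$. (Using the left endpoint of the interval gives the same
splits, up to mass zero.) We do not assume that the two children have equal mass.

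\subsection{Main result}

For a tree built from $S$, the {\it radius} of a cell $C$ is the least $r$ for which
some ball of radius $r$, centered in $C$, contains $S \cap C$. The following is
Theorem 2 of \cite{DF}, with values supplied for the constants.

\begin{thm}
Let
$$ c_1 = \frac{1}{32c}, \qquad c_2 = \frac12 + \frac{1}{\sqrt c}, \qquad
c_3 = \frac{1}{16\pi c}, $$
all of which lie in $(0,1)$. In an RP tree built from $S \subset \R^D$, let $C$ be a
cell of radius $r$ whose data $S \cap C$ have local covariance dimension
$(d,\epsilon,r)$ with $\epsilon \leq c_1$. Let $C'$ be the child of $C$ containing a
random point of $S \cap C$. Then, averaging over both the point and the split,
\begin{enumerate}
\item[(a)] $\E[\Delta(S \cap C')] \leq c_2\, \Delta(S \cap C)$ for a split by distance;
\item[(b)] $\E[\Delta_A^2(S \cap C')] \leq (1 - c_3/d)\, \Delta_A^2(S \cap C)$ for a
split by projection.
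\end{enumerate}
\label{thm:main}
\end{thm}

Section~\ref{sec:proof} contains the whole proof. The Appendix, which is not needed
for it, treats the variants considered at the end of \cite[Section 3]{DF}. The
NP-hardness of 2-means, also proved in \cite{DF}, is an independent result that we
do not discuss.

\subsection{Related work}

\subsubsection*{Partition trees}

The closest work is the original proof \cite{DF}; see also the companion paper
\cite{DF2}. We keep its argument for splits by distance, its formula for the drop in
average diameter, and its decomposition of $\R^D$ into the principal subspace and the
complement. The link between the projected means and the absolute deviation about the
median also appears there. What is new is the estimate of $\E[U \cdot w]$:
Lemmas~\ref{lem:lower} and~\ref{lem:upper} below replace the nine results numbered
8 through 16 in \cite{DF}.

Later papers on these trees \cite{VKD,DK,MMW} quote the theorem, and we know of no
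essentially different published proof. Verma, Kpotufe and Dasgupta \cite{VKD} give a
short analysis of a different rule, which cuts along the top eigenvector. They bound a
first moment from below by a second moment divided by a maximum, and we borrow this
step. Their general bound is of order $1/d^2$ in the worst case. McCartin-Lim, McGregor
and Wang \cite{MMW} extend it to directions found by a few power iterations. Dhesi and
Kar \cite{DK} show that data on a well-conditioned manifold have low local covariance
dimension.

\subsubsection*{Gaussian rounding}

Studying a random halfspace through its correlation with the Gaussian vector that
defines it is an old idea. It underlies Rietz's proof of Grothendieck's inequality
\cite{R}, and the rounding analysis that Alon and Naor \cite{AN} derive from it. There
the hyperplane passes through the origin, whereas a median cut has an offset that
depends on the direction. Theorem~\ref{thm:mean} in the Appendix, on cuts through
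the mean, is a direct application of their method.

\section{A single split shrinks a cell}
\label{sec:proof}

From now on $S$ denotes just the data in the cell $C$, and we write
$\Delta = \Delta(S)$ and $\Delta_A = \Delta_A(S)$. We may assume $\Delta > 0$. Since
$S$ lies in one ball of radius $r$, its own covariance matrix satisfies (\ref{eq:dim}).
Let $X,Y$ be independent draws from $S$. Both splitting rules commute with
translations, so we may assume that
$$ \E X = 0, \qquad \mbox{and hence} \qquad \E\|X\|^2 = \Delta_A^2/2 . $$
The data in the two children are called $S_1$ and $S_2$.

\subsection{Splits by distance}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\rho = \med(\|X\|)$. At least half the mass has $\|X\| \geq \rho$, so
$\rho^2 \leq 2\,\E\|X\|^2 = \Delta_A^2 < \Delta^2/c$. Thus $S_1$, which has mass at
least $1/2$, has diameter at most $2\rho < 2\Delta/\sqrt c < \Delta$. The diameter of
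$S_2$ is at most $\Delta$. The expected diameter is therefore at most
$\frac12 \cdot 2\Delta/\sqrt c + \frac12 \Delta = c_2 \Delta$.
\end{proof}

\subsection{Splits by projection: plan of the proof}

Rescaling the direction does not change the split, so we may use
$U \sim N(0,I_D)$, independent of $X$ and $Y$, in place of $v$. Write
$t_+ = \max(t,0)$ and $\gamma = 1/\sqrt{2\pi}$. For any fixed vector $z$ and any fixed
$d$-dimensional subspace $H$,
\begin{equation}
\E (U \cdot z)_+ = \gamma \|z\| \qquad \mbox{and} \qquad \E\|U_H\|^2 = d,
\label{eq:gauss}
\end{equation}
where $U_H$ is the orthogonal projection of $U$ onto $H$. These hold because
$U \cdot z \sim N(0,\|z\|^2)$ and $U_H$ is a standard Gaussian in $H$.

We use $\E_X$ for expectation over $X$ with $U$ held fixed, and $\E$ for expectation
over everything. Given $U$, let $m = m(U)$ be the median of $U \cdot X$, and put
$$ f = {\bf 1}(U \cdot X > m), \qquad q = \E_X f, \qquad w = \E_X [fX] . $$
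So $f$ indicates membership in $S_2$, and $q \leq 1/2$ is the mass of $S_2$. The
{\it gain} of the split is
$$ G \ = \ \Delta_A^2 - (1-q)\,\Delta_A^2(S_1) - q\,\Delta_A^2(S_2), $$
where a child of mass zero is omitted. We must show that
$\E G \geq c_3 \Delta_A^2/d$. There are three steps.
\begin{enumerate}
\item[I.] The gain is at least $8\|w\|^2$.
\item[II.] The correlation $\E[U \cdot w]$ is at least a constant times $\Delta_A$.
\item[III.] Up to a small error, this correlation is at most $(d\,\E\|w\|^2)^{1/2}$.
\end{enumerate}

\subsection{The gain of a split}

\begin{lemma}
For every $U$, we have $G \geq 8\|w\|^2$.
\label{lem:gain}
\end{lemma}
\begin{proof}
If a child has mass zero, both sides vanish. Otherwise, since $\E X = 0$, the means of
$S_1$ and $S_2$ are $-w/(1-q)$ and $w/q$. Apply (\ref{eq:var}) to $S$, $S_1$ and $S_2$.
The second moments cancel, leaving
\[ G \ = \ \frac{2\|w\|^2}{1-q} + \frac{2\|w\|^2}{q} \ = \ \frac{2\|w\|^2}{q(1-q)}
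\ \geq \ 8\|w\|^2 . \qedhere \]
\end{proof}

\subsection{A lower bound on the correlation}

The median is a complicated function of $U$, but we never need to locate it. Wherever
it falls, two projected points that are far apart cannot both be close to it.

\begin{lemma}
$\displaystyle \E[U \cdot w] \ \geq \ \frac{\gamma \Delta_A^2}{4\Delta}$.
\label{lem:lower}
\end{lemma}
\begin{proof}
Fix $U$. Both $U \cdot X$ and $f - q$ have mean zero over $X$, so
$$ U \cdot w \ = \ \E_X[(f-q)(U \cdot X - m)] \ \geq \ \tfrac12\, \E_X (U \cdot X - m)_+ . $$
The inequality holds pointwise: on $S_2$ we have $f - q = 1-q \geq 1/2$, and on $S_1$
both factors are nonpositive.

Now average over $U$. Since $-U$ has the same law as $U$, and $m(-U) = -m(U)$, we have
$\E(m - U \cdot Y)_+ = \E(U \cdot X - m)_+$. By (\ref{eq:gauss}) and the triangle
inequality $(s+t)_+ \leq s_+ + t_+$,
$$ \gamma\, \E\|X-Y\| \ = \ \E(U \cdot X - U \cdot Y)_+
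\ \leq \ \E(U \cdot X - m)_+ + \E(m - U \cdot Y)_+ \ \leq \ 4\, \E[U \cdot w] . $$
Finally, $\|X-Y\| \leq \Delta$ gives
$\E\|X-Y\| \geq \E\|X-Y\|^2/\Delta = \Delta_A^2/\Delta$.
\end{proof}

\subsection{An upper bound on the correlation}

Let $H$ be the span of the top $d$ eigenvectors of the covariance matrix, and let
$X_\bot$ be the component of $X$ orthogonal to $H$. Condition (\ref{eq:dim}) says that
$\E\|X_\bot\|^2 \leq \epsilon \Delta_A^2/2$. The dependence of $w$ on $U$ causes no
trouble in the next lemma, which uses nothing about the split except that
$0 \leq f \leq 1$.

\begin{lemma}
$\displaystyle \E[U \cdot w] - \gamma \Delta_A \sqrt{\epsilon/2}
\ \leq \ \E[U_H \cdot w] \ \leq \ \sqrt{d\, \E\|w\|^2}$.
\label{lem:upper}
\end{lemma}
\begin{proof}
By (\ref{eq:gauss}),
$$ \E[(U - U_H) \cdot w] \ = \ \E[f \, (U \cdot X_\bot)] \ \leq \ \E(U \cdot X_\bot)_+
\ = \ \gamma\, \E\|X_\bot\| \ \leq \ \gamma \Delta_A \sqrt{\epsilon/2}. $$
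This is the first inequality. The second is Cauchy--Schwarz, with $\E\|U_H\|^2 = d$.
\end{proof}

It remains to compare the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have $\Delta \leq \sqrt c\, \Delta_A$ and $\sqrt{\epsilon/2} \leq 1/(8\sqrt c)$.
Lemmas~\ref{lem:lower} and~\ref{lem:upper} then give
\begin{equation}
\sqrt{d\, \E\|w\|^2} \ \geq \ \E[U_H \cdot w] \ \geq \
\frac{\gamma \Delta_A}{4\sqrt c} - \frac{\gamma \Delta_A}{8\sqrt c}
\ = \ \frac{\gamma \Delta_A}{8 \sqrt c}.
\label{eq:compare}
\end{equation}
By Lemma~\ref{lem:gain},
\[ \E G \ \geq \ 8\,\E\|w\|^2 \ \geq \ \frac{\gamma^2 \Delta_A^2}{8cd}
\ = \ \frac{\Delta_A^2}{16 \pi c d} . \qedhere \]
\end{proof}

\section{Appendix: Variants of the main theorem}

Theorem 17 of \cite{DF} also allows the cut to be made at the mean, and states the gain
with constant probability. Both variants follow quickly in the notation of
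Section~\ref{sec:proof}. (That theorem sends ties to the second child. Replacing $U$ by
$-U$ and swapping the children converts its rule to ours.)

\subsection{Cutting at the mean}

Take $m = 0$ in the definitions of $f$, $q$, $w$ and $G$. Lemmas~\ref{lem:gain}
and~\ref{lem:upper} did not use the median, so they still hold. So does
Lemma~\ref{lem:lower}: every $x \in S$ has $\|x\| = \|\E(x - Y)\| \leq \Delta$, whence
$\E[U \cdot w] = \gamma\,\E\|X\| \geq \gamma \Delta_A^2/(2\Delta)$. Thus the proof
carries over. For this cut, one can even drop the requirement that $\epsilon$ be small.

\begin{thm}
A cut at the mean has $\E G \geq \frac{4}{\pi \Delta^2} \sum_i \sigma_i^4$. In
particular, if $\Delta^2 \leq c\,\Delta_A^2$ and (\ref{eq:dim}) holds with any
$\epsilon < 1$, then $\E G \geq (1-\epsilon)^2 \Delta_A^2/(\pi c d)$.
\label{thm:mean}
\end{thm}
\begin{proof}
For fixed $x \neq 0$, the part of $U$ orthogonal to $x$ is centered and independent of
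$U \cdot x$, so $\E[U\, {\bf 1}(U \cdot x > 0)] = \gamma x/\|x\|$. Take coordinates in
the eigenbasis of the covariance matrix. By Cauchy--Schwarz, and reading $0/0$ as $0$,
$$ \sqrt{\E w_i^2} \ \geq \ \E[U_i w_i] \ = \ \gamma\, \E \frac{X_i^2}{\|X\|}
\ \geq \ \frac{\gamma \sigma_i^2}{\Delta}. $$
Square, sum over $i$, and apply Lemma~\ref{lem:gain}. For the second claim, use
$\sum_{i \leq d} \sigma_i^4 \geq \frac1d (\sum_{i \leq d} \sigma_i^2)^2
\geq (1-\epsilon)^2 \Delta_A^4/(4d)$.
\end{proof}

\subsection{A gain with constant probability}

\begin{cor}
Suppose $\Delta^2 \leq c\,\Delta_A^2$ and (\ref{eq:dim}) holds with $\epsilon \leq c_1$.
Then a cut at either the median or the mean has $G \geq \Delta_A^2/(64\pi c d)$ with
probability at least $1/(64 \pi c)$.
\end{cor}
\begin{proof}
Put $T = U_H \cdot w$ and $a = \gamma \Delta_A/(8\sqrt c)$, so that $\E T \geq a$ by
(\ref{eq:compare}). Since $T = \E_X[(f - \frac12)(U_H \cdot X)]$, we also have
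$\E T^2 \leq \frac14 \E\|X\|^2 = \Delta_A^2/8$. Let $B$ be the event that
$\|w\| \geq a/(2\sqrt d)$. Its complement contributes at most
$\E\|U_H\| \cdot a/(2\sqrt d) \leq a/2$ to $\E T$. Hence
$$ a/2 \ \leq \ \E[T\, {\bf 1}_B] \ \leq \ \sqrt{\P[B]\, \Delta_A^2/8}, $$
and so $\P[B] \geq 2a^2/\Delta_A^2 = 1/(64\pi c)$. On $B$, Lemma~\ref{lem:gain} gives
$G \geq 2a^2/d = \Delta_A^2/(64 \pi c d)$.
\end{proof}

\subsection{The range of $c$}

Fix $b > 1$. On the real line, put mass $1/4$ at each of $\pm 1$, mass $\eta > 0$ at
each of $\pm b$, and the rest at $0$. Then $\Delta^2 = 4b^2$ and
$\Delta_A^2 = 1 + 4\eta b^2$. If $c \leq 4$ and $\eta$ is small enough, this set is split
by distance, at radius $1$. Both children have diameter at least $2 = \Delta/b$. Letting
$b$ tend to $1$ shows that Theorem~\ref{thm:main}(a) cannot hold with any $c_2 < 1$ when
$c \leq 4$.

\end{document}
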